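# An Averaging Proof of Zonotope Containment for Recursive Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Cohen, Mann, Leahy, and Belta that continuous-time recursive least squares (RLS) with exponential discounting keeps a constant unknown parameter inside a computable zonotope. The normal equation of RLS is a weighted average of one equation from the prior and one from each past instant. Membership in the zonotope is a set of linear inequalities on that equation, so it survives averaging. The original theorem assumes finite excitation and requires a scaled prior error and a scaled disturbance bound to sum to at most one. Our proof needs no excitation and only requires each of the two to be at most one. This condition is also necessary when the stored data do not change with time. We also give a direct proof of the accompanying safety theorem for controllers that enforce a robust barrier inequality.

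## I. Introduction

A controller that learns its model during operation must know how wrong that model can still be. When safety is enforced with control barrier functions (CBFs) [1], this knowledge sets the margin in the barrier inequality. Adaptive CBFs were introduced in [2] and combined in [3] with *set membership identification* (SMID), which tracks a set containing the true parameters and lets the margin shrink with that set.

Cohen, Mann, Leahy, and Belta [4] showed that *recursive least squares* (RLS) already computes such a set. Under an excitation condition and a joint bound on the prior error and the disturbance, the true parameters lie in the zonotope whose center is the RLS estimate and whose generator matrix is the RLS gain [4, Thm. 1]. Their proof has four ingredients:

1. uniform bounds on the gain, obtained from excitation by adapting [5, Cor. 4.3.2];
2. an explicit formula for the estimation error [4, Lemma 1];
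3. a criterion of Sadraddini and Tedrake [6] for one zonotope to contain another;
4. a norm estimate for a convolution integral, taken from the proof of [4, Prop. 1].

We know of no other published proof. The error formula can also be reached by differentiating the product of the inverse gain and the error, a classical calculation given for the disturbance-free case in [7, Eq. (10)]. That route still derives an error equation and then bounds its solution. Later work obtains computable bounds for other estimators, including finite-horizon least squares [8], discrete-time zonotopic RLS [9], regressor extension and mixing [10], and gradient laws [11].

Here we prove the theorem without solving for the estimation error. After recalling the estimator (Sec. III), we observe that the hypotheses and the conclusion are *the same property* of different linear equations, namely that the true parameter solves the equation to within one in every row. The equation in the conclusion is an average of those in the hypotheses, and the theorem follows (Sec. IV). The argument uses no lemma or cited result. It also dispenses with excitation and replaces the joint bound by two separate ones. We then derive the safety guarantee of [4] for controllers satisfying the robust barrier inequality (Sec. V).

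Averaging in this form is an old idea. Nonnegative combinations of quadratic constraints underlie the bounding ellipsoids of Schweppe [12] and Fogel and Huang [13], and covariance intersection [14] takes convex combinations of information matrices and vectors. Sets defined by a sup-norm bound on the residual of a normal equation appear in the Dantzig selector [15] and in the confidence regions of [16]. Our contribution is to recognize that the theorem of [4] follows from putting these two ideas together.

## II. Preliminaries and Problem Formulation

*Notation:* We write $\mathbf 1$ for the vector of ones and read inequalities between vectors row by row. Pairs $(A,b)\in\mathbb R^{p\times p}\times\mathbb R^p$ are added, scaled, and integrated entrywise. For a differentiable scalar function $h$ and a vector- or matrix-valued map $F$, we set $L_Fh(x)=\nabla h(x)^\top F(x)$.

A constant unknown vector $\theta\in\mathbb R^p$ is observed through measurements $y=\phi^\top\theta+w$, where $w$ is a disturbance. As in concurrent learning [17], some of these measurements are kept in a *history stack*. Listing those held at time $t$ as rows gives

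$$
Y(t)=\Phi(t)\theta+W(t), \tag{1}
$$

where $Y$ and $\Phi$ are known and $W$ is not. We assume only that $\Phi^\top\Phi$ and $\Phi^\top Y$ are locally integrable, so that the estimator below is defined. This covers the bounded signals of [4], and the number of rows may vary with time. The stack has *finite excitation* (FE) if, for some $\gamma>0$, the eigenvalues of $\Phi(t)^\top\Phi(t)$ are at least $\gamma$ for all sufficiently large $t$. We do not assume FE.

The problem is to produce from $Y$ and $\Phi$ a set that contains $\theta$ at every time.

## III. Recursive Least Squares with Stored Data

This section recalls the estimator of [4]. Fix an initial guess $\hat\theta_0\in\mathbb R^p$, a positive definite matrix $P$, and a discount factor $\beta>0$. The gain and the estimate are

$$
\Gamma(t)=\Big[e^{-\beta t}P+\int_0^t e^{-\beta(t-s)}\Phi(s)^\top\Phi(s)\,ds\Big]^{-1}, \tag{2}
$$

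$$
\hat\theta(t)=\Gamma(t)\Big[e^{-\beta t}P\hat\theta_0+\int_0^t e^{-\beta(t-s)}\Phi(s)^\top Y(s)\,ds\Big]. \tag{3}
$$

The inverse in (2) exists for any data, because the first term in brackets is positive definite and the second is positive semidefinite.

Differentiating (2) and (3) gives the online form

$$
\dot\Gamma=\beta\Gamma-\Gamma\Phi^\top\Phi\Gamma,\qquad
\dot{\hat\theta}=\Gamma\Phi^\top(Y-\Phi\hat\theta). \tag{4}
$$

The right-hand sides are polynomial in $(\Gamma,\hat\theta)$ with locally integrable coefficients, so (2)–(3) is the only solution starting from $(P^{-1},\hat\theta_0)$. We use (4) only to describe the closed loop in Sec. V.

## IV. Set-Membership Identification by Averaging

We now turn the pair $(\hat\theta,\Gamma)$ into a set estimate.

**Definition 1.** The *zonotope* with center $c\in\mathbb R^p$ and generator matrix $G\in\mathbb R^{p\times q}$ is

$$
\mathcal Z(c,G)=\{c+G\lambda:\lambda\in[-1,1]^q\}.
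$$

Let $\bar w_\infty=\sup_{t\ge0}\|\Phi(t)^\top W(t)\|_\infty$. Theorem 1 of [4] states that $\theta\in\mathcal Z(\hat\theta(t),\Gamma(t))$ for all $t\ge 0$ if the stack has FE and

$$
\|P(\hat\theta_0-\theta)\|_\infty+\frac{\bar w_\infty}{\beta}\le1. \tag{5}
$$

Both terms in (5) are nonnegative, so that statement is contained in the next one.

**Theorem 1.** *Let (1) hold, and let $\Gamma$ and $\hat\theta$ be given by (2) and (3), with $P$ positive definite and $\beta>0$. If*

$$
\|P(\hat\theta_0-\theta)\|_\infty\le1
\qquad\text{and}\qquad
\frac{\bar w_\infty}{\beta}\le1, \tag{6}
$$

*then $\theta\in\mathcal Z(\hat\theta(t),\Gamma(t))$ for all $t\ge0$.*

*Proof.* Call a pair $(A,b)$ *consistent* if

$$
-\mathbf 1\le A\theta-b\le\mathbf 1. \tag{7}
$$

Since $\Phi\theta-Y=-W$, the hypotheses (6) say exactly that the pairs

$$
N_{\rm prior}=(P,\;P\hat\theta_0),\qquad
N(s)=\tfrac1\beta\big(\Phi(s)^\top\Phi(s),\;\Phi(s)^\top Y(s)\big),\quad s\ge0,
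$$

are consistent. The definitions (2) and (3) read

$$
\big(\Gamma(t)^{-1},\;\Gamma(t)^{-1}\hat\theta(t)\big)
=e^{-\beta t}N_{\rm prior}+\int_0^t\beta e^{-\beta(t-s)}N(s)\,ds. \tag{8}
$$

This is an average, since the weights are nonnegative with total $e^{-\beta t}+(1-e^{-\beta t})=1$. The inequalities (7) are linear in $(A,b)$, so they hold for the average as well. Thus $\lambda=\Gamma(t)^{-1}(\theta-\hat\theta(t))$ lies in $[-1,1]^p$, and $\theta=\hat\theta(t)+\Gamma(t)\lambda$. ∎

Of the four ingredients listed in Sec. I, the gain bounds serve in [4, Thm. 1] only to make $\Gamma(t)$ positive definite, which $P$ already ensures. The containment criterion is unnecessary for a single point. The error formula and the convolution estimate are replaced by the fact that the weights in (8) total one.

The two proofs rest on the same linear structure. Evaluating $A\theta-b$ on both sides of (8) recovers the error formula of [4], and (6) could be extracted from the estimates there by keeping two exponential factors that are bounded by one. In the averaging proof those factors are the weights, so (6) appears directly.

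**Remark 1.** At time $t$, the proof uses only the data on $[0,t]$, and it works with any vector $\vartheta$ in place of $\theta$ in (7). It therefore shows that

$$
\mathcal Z(\hat\theta_0,P^{-1})\;\cap\bigcap_{0\le s\le t}
\big\{\vartheta:\|\Phi(s)^\top(Y(s)-\Phi(s)\vartheta)\|_\infty\le\beta\big\}
\;\subseteq\;\mathcal Z(\hat\theta(t),\Gamma(t)).
$$

The left side is the SMID set of parameters that neither the prior nor the data have ruled out. RLS bounds this set from outside by averaging its constraints into $2p$ inequalities. Excitation affects the size of the bound but not its validity. For instance, $\Phi\equiv0$ gives $\Gamma(t)=e^{\beta t}P^{-1}$.

Examining the average at $t=0$ and as $t\to\infty$ shows that neither constant in (6) can be increased.

**Proposition 1.** *In the setting (1)–(3), suppose that $\Phi$ and $Y$ are constant in time. Then $\theta\in\mathcal Z(\hat\theta(t),\Gamma(t))$ for all $t\ge0$ if and only if (6) holds.*

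*Proof.* Sufficiency is Theorem 1. For necessity, write $N$ for the constant value of $N(s)$. By (8), containment at time $t$ means that $e^{-\beta t}N_{\rm prior}+(1-e^{-\beta t})N$ is consistent. Setting $t=0$ shows that $N_{\rm prior}$ is consistent. Letting $t\to\infty$ in the non-strict inequalities (7) shows that $N$ is consistent. These two facts are (6). ∎

**Example 1.** Suppose that all we know in advance is $\|\hat\theta_0-\theta\|_\infty\le2$, as in [4, Ex. 2]. The choice $P=\frac12I$ makes the initial zonotope equal to this box. The first term of (5) may then equal one, so (5) cannot be certified for any $\bar w_\infty>0$. Taking $P=\frac14I$ doubles the width of the initial zonotope and certifies (5) when $\beta\ge2\bar w_\infty$. By Theorem 1, one may keep $P=\frac12I$ and take any positive $\beta\ge\bar w_\infty$.

## V. Application to Safety-Critical Control

We next prove the safety result [4, Thm. 2], so that the whole passage from data to safety is self-contained. Consider

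$$
\dot x=f(x)+F(x)\theta+g(x)u+d(t),\qquad u=k(x,\hat\theta,\Gamma), \tag{9}
$$

coupled with (4). Here $x\in\mathbb R^n$, the maps $f,F,g,k$ are locally Lipschitz, and $d$ is piecewise continuous with $\|d(t)\|_2\le\bar d$. As in [4], we consider solutions defined for all $t\ge0$.

The safe set is $\mathcal C=\{x:h(x)\ge0\}$, with $h$ continuously differentiable. Let $\alpha:\mathbb R\to\mathbb R$ be an extended class $\mathcal K_\infty$ function. We use only that $\alpha(r)\le0$ for $r<0$. The controllers that [4] associates with a robust adaptive CBF are those satisfying

$$
\begin{aligned}
&L_fh(x)+L_Fh(x)\hat\theta+L_gh(x)k(x,\hat\theta,\Gamma)\\
&\qquad\ge-\alpha(h(x))+\|L_Fh(x)\Gamma\|_1+\bar d\,\|\nabla h(x)\|_2
\end{aligned} \tag{10}
$$

for all $(x,\hat\theta,\Gamma)\in\mathbb R^n\times\mathbb R^p\times\mathbb R^{p\times p}$. Here $\|\cdot\|_1$ is the sum of the absolute values of the entries.

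**Theorem 2.** *Let $k$ satisfy (10), and let $(x,\hat\theta,\Gamma)$ solve (4) and (9) on $[0,\infty)$ with $x(0)\in\mathcal C$. If $\theta\in\mathcal Z(\hat\theta(t),\Gamma(t))$ for all $t\ge0$, then $x(t)\in\mathcal C$ for all $t\ge0$. In particular, the conclusion holds if the estimator starts from $\Gamma(0)=P^{-1}$ and $\hat\theta(0)=\hat\theta_0$, and (1) and (6) hold.*

*Proof.* At each time, write $\theta=\hat\theta+\Gamma\lambda$ with $\lambda\in[-1,1]^p$. Then $L_Fh\,\Gamma\lambda\ge-\|L_Fh\,\Gamma\|_1$, and also $\nabla h^\top d\ge-\bar d\|\nabla h\|_2$. The function $t\mapsto h(x(t))$ is locally absolutely continuous, and (10) gives, almost everywhere,

$$
\dot h=L_fh+L_Fh\,\hat\theta+L_gh\,k+L_Fh\,\Gamma\lambda+\nabla h^\top d\;\ge\;-\alpha(h).
$$

Suppose that $h(x(t_1))<0$ for some $t_1$, and let $t_0$ be the last time before $t_1$ at which $h(x(t_0))\ge0$. On $(t_0,t_1]$ we have $h<0$, so $\dot h\ge0$ almost everywhere there. Hence $h(x(t_1))\ge h(x(t_0))\ge0$, a contradiction.

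For the last assertion, apply Theorem 1 to the signals $\Phi$ and $Y$ recorded along the solution. ∎

The last-time argument is standard; see, for example, the proof of [11, Thm. IV.1]. It takes the place of Nagumo's theorem in [4] and does not need zero to be a regular value of $h$. Konda, Ames, and Coogan [18] study in general when a differential inequality on the whole domain makes that assumption unnecessary.

## VI. Discussion and Conclusions

The containment theorem of [4] holds because discounted least squares averages linear equations, and averaging preserves a common bound on their residuals. This proves the theorem from the definitions alone, without excitation and with separate bounds on the prior error and the disturbance. For a constant history stack, those bounds are also necessary. Our results concern the validity of the zonotope. Keeping it small enough to be useful still requires informative data, and the existence of a controller satisfying (10) remains an assumption, as it is in [4].
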